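# A Sharp Worst-Case Threshold for the Size of Krasovskii Barrier Certificates of Time-Delayed Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far, in the worst case, a safety bound for a discrete-time polynomial system with delay $h$ can be tightened by enriching its barrier certificate. We consider planar systems without input, with disturbances of norm at most one, whose current and delayed channels have gains summing to $\theta<1$. The initial set lies in the disc of radius $R^\star=1/(1-\theta)$. For every such system, each bound $R>R^\star$ on a state coordinate has a robust Krasovskii control barrier certificate (RK-CBC) with $h+1$ terms. For any $1<R_0<R_1<R^\star$, we construct one such system, independent of $h$, that obeys the bound $R_0$ for every delay. Yet every certificate of the weaker bound $R_1$, written as a sum of products of arbitrary functions of single samples, needs at least $2^{h/4-1}-1$ terms. This lower bound is unconditional, and polynomial RK-CBCs with $2^{O(h)}$ such terms exist. An exponential lower bound also holds for maxima and minima of polynomials of fixed degree. Thus, in these classes, no certificate of subexponential size improves on the small-gain radius in the worst case, although that radius can exceed the true peak by an arbitrarily large factor.

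## I. Introduction

A delay turns the state of a system into a history. A safety certificate for a discrete-time system with delay $h$ is therefore a function of $h+1$ samples, even when the dynamics read only two of them. How its size grows with $h$ decides whether it can be used for long delays.

Barrier certificates were extended to delayed dynamics in [3] and developed further in [4], [5]. Akbarzadeh, Ashoori, Nejati, and Lavaei [1] introduced RK-CBCs for polynomial systems with bounded disturbances and synthesized them from data; a stochastic counterpart appears in [2]. The certificate in [1] is a geometrically weighted sum of $h+1$ quadratic forms. The sum telescopes, so the synthesis program has a size independent of $h$. Those authors note that this structure is conservative and discuss richer certificates with cross terms or higher degree. This raises the question of how much such certificates can gain before they become intractably large.

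Several lower bounds on certificates are known for delay-free systems. Ahmadi and Jungers [7] show that no fixed degree suffices for Lyapunov functions of switched linear systems. Zhao, Zhao, and Gan [8] prove that the Lyapunov degree of polynomial vector fields can be exponential in a Lipschitz-to-decay ratio. Closest to our setting, Bournez [9] constructs a fixed polynomial field with robustly safe instances whose certificates cannot all have polynomial bit length unless $\mathsf{NP}=\mathsf{PSPACE}$. There, the admissible disturbance shrinks with the instance. In contrast, our main bounds need no complexity assumption. The dynamics, the sets, and the disturbance level are fixed, and only $h$ varies. Moreover, the bounds persist when the specification is relaxed almost up to the radius at which an elementary certificate exists.

**Original contributions.** For the small-gain systems of Definition 1, we locate the worst-case threshold between linear and exponential certificate size at $R^\star$. Above $R^\star$, the functional of [1] with a higher exponent suffices (Theorem 1). This is a form of the classical Razumikhin or small-gain estimate (cf. [6]). Our main result, Theorem 2, concerns radii below $R^\star$. It gives a system for which the least certificate size is $2^{\Theta(h)}$ throughout any prescribed interval $[R_0,R_1]\subset(1,R^\star)$. The system is a constructed example, and its degree depends on the interval and on the gains. It satisfies the model-based decrease inequality of [1] with $P=I$.

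The construction lets the disturbance power a computation in an exponentially stable system. The disturbance can sustain or extinguish the computation, but it cannot alter it. The computation is arranged so that every certificate must decide a prescribed language by its sign.

Several ingredients are borrowed. Viewing a delay line as a spatial medium goes back to [10], and one-way machines on a circular tape are standard [11]. The use of reachability to force sign changes of a certificate also appears in [8]. The final estimates use Forster's theorem [12] and the generalized inner product of [13], in the spirit of Nisan's bounds for threshold gates [14].

## II. System Description

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $x=[p;z]$ for a point of $\mathbb R^2$. The indicator of a set $S$ is $\mathbf 1_S$. We use two published inequalities.

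*Forster's theorem* [12]. If $H\in\{\pm1\}^{N\times N}$ and a real matrix $M$ satisfies $M_{ab}H_{ab}>0$ for all $a,b$, then $\operatorname{rank}M\ge N/\|H\|$.

*Gowers–Cauchy–Schwarz inequality* [15, App. B]. Let $Y$ be a finite set and $j\ge2$. Draw $y_0^1,y_1^1,\dots,y_0^j,y_1^j$ independently and uniformly from $Y$. For $\omega\in\{0,1\}^j$, put $y_\omega=(y^1_{\omega_1},\dots,y^j_{\omega_j})$. For $G:Y^j\to\mathbb R$, put $\|G\|_\square=(\mathbb E\prod_\omega G(y_\omega))^{1/2^j}$. Then any real functions $G_\omega$ on $Y^j$ satisfy

$$\Big|\mathbb E\prod_\omega G_\omega(y_\omega)\Big|\le\prod_\omega\|G_\omega\|_\square .\tag{1}$$

### B. Time-Delayed Polynomial Systems with Small Gain

Throughout, fix $\theta_1,\theta_2>0$ with $\theta=\theta_1+\theta_2<1$, and put

$$R^\star=\frac1{1-\theta},\qquad \mathcal X=\{x\in\mathbb R^2:\|x\|\le2R^\star\}.$$

**Definition 1 (Small-Gain System).** A small-gain system is

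$$\Upsilon:\quad x(k+1)=f_1(x(k))+f_2(x(k-h))+w(k),\qquad\|w(k)\|\le1,\tag{2}$$

where $h\ge1$ and $f_1,f_2:\mathbb R^2\to\mathbb R^2$ are polynomial maps with $\|f_i(x)\|\le\theta_i\|x\|$ on $\mathcal X$.

This is the model of [1] with zero input matrix and the disturbance bound scaled to one. Since $2\theta R^\star+1<2R^\star$, trajectories never leave $\mathcal X$. We write $\mathbf x=(x_0,\dots,x_h)$ for a history, with $x_i=x(k-i)$. Its successor is $\mathbf x^+=(x^+,x_0,\dots,x_{h-1})$.

**Definition 2 (Safety Property).** Let $\mathcal X_a\subseteq\{\|x\|\le R^\star\}$ be an initial set, and let $\mathcal X_b=\{x\in\mathcal X:|z|\ge R\}$. The system is *safe at radius $R$* if no trajectory from $\mathcal X_a^{h+1}$ meets $\mathcal X_b$.

No system is safe at a radius $R\le1$, because a single disturbance step can produce $|z|\ge1$.

## III. Robust Krasovskii Certificates and Their Size

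**Definition 3 (RK-CBC [1]).** A function $\mathcal B:\mathbb R^{2(h+1)}\to[0,\infty)$ is an RK-CBC at radius $R$ if there are $\beta>\eta>0$, $\lambda\in(0,1)$, and $0<\gamma\le(1-\lambda)\beta$ such that

$$\begin{aligned}
&\mathcal B\le\eta&&\text{on }\mathcal X_a^{h+1},\\
&\mathcal B\ge\beta&&\text{on }\mathcal X_b\times(\mathcal X\setminus\mathcal X_b)^h,\\
&\mathcal B(\mathbf x^+)\le\lambda\mathcal B(\mathbf x)+\gamma\|w\|^2&&\text{for }\mathbf x\in\mathcal X^{h+1},\ \|w\|\le1.
\end{aligned}$$

Our upper bounds produce RK-CBCs. Our lower bounds hold for a weaker notion, which involves no decrease condition.

**Definition 4 (Separator).** A history in $(\mathcal X\setminus\mathcal X_b)^{h+1}$ is *doomed* if some admissible disturbance drives the state from it into $\mathcal X_b$. A function $\mathcal B:\mathcal X^{h+1}\to\mathbb R$ is a *separator* at radius $R$ if, for some $\beta$, it satisfies $\mathcal B<\beta$ on all histories reachable from $\mathcal X_a^{h+1}$ and $\mathcal B\ge\beta$ on all doomed histories.

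**Lemma 1 (Separation).** An RK-CBC at radius $R$ is a separator, and its existence implies safety at radius $R$.

*Proof.* If $\mathcal B(\mathbf x)<\beta$, then $\mathcal B(\mathbf x^+)<\lambda\beta+\gamma\le\beta$. Thus $\{\mathcal B<\beta\}$ is forward invariant, and it contains $\mathcal X_a^{h+1}$. At a first entry into $\mathcal X_b$, the history lies in $\mathcal X_b\times(\mathcal X\setminus\mathcal X_b)^h$, where $\mathcal B\ge\beta$. Hence $\{\mathcal B<\beta\}$ contains no doomed history. ∎

**Definition 5 (Size, Rank, and Order).** Let $\mathcal B$ be a function on $\mathcal X^{h+1}$. All functions appearing below are arbitrary.

- The *size* of $\mathcal B$ is the least $T$ such that $\mathcal B=\sum_{t=1}^T\prod_{i=0}^h\phi_{ti}(x_i)$.
- The *rank* of $\mathcal B$ is the least $T$ such that every cut $0\le c<h$ admits a representation $\mathcal B=\sum_{t=1}^T\phi_t(x_0,\dots,x_c)\,\phi'_t(x_{c+1},\dots,x_h)$.
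- $\mathcal B$ has *order* at most $r$ if it is a finite sum of functions that each depend on at most $r$ samples.

Rank is at most size. Size is at most the number of monomials, or of terms in any other product basis, whatever the degree. Rank is also at most the largest bond dimension of a tensor-train representation in chronological order. A polynomial of degree $r$ has order at most $r$.

For an integer $d\ge1$, define

$$\mathcal K_d(\mathbf x)=\|x_0\|^{2d}+\kappa\sum_{i=1}^h\lambda_1^i\|x_i\|^{2d},\qquad\kappa=\frac{\theta_2}\theta,\quad\lambda_1=\theta^{1/(h+1)}.$$

For $d=1$, this is the functional of [1] with $P=I$.

**Theorem 1 (Certificates Above the Threshold).** Consider any small-gain system, any initial set as in Definition 2, and any $R>R^\star$. If $(R/R^\star)^{2d}\ge h+2$, then $\mathcal K_d$ is an RK-CBC at radius $R$. It has order one and size at most $h+1$.

*Proof.* We have $\|x^+\|\le\theta_1\|x_0\|+\theta_2\|x_h\|+(1-\theta)R^\star\|w\|$. Convexity and $\|w\|\le1$ give

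$$\|x^+\|^{2d}\le\theta_1\|x_0\|^{2d}+\theta_2\|x_h\|^{2d}+\gamma_d\|w\|^2,\qquad\gamma_d=(1-\theta)(R^\star)^{2d}.$$

Note that $\lambda_1(1-\kappa)\ge\theta_1$ and $\kappa\lambda_1^{h+1}=\theta_2$. Telescoping as in [1], we obtain for every $d\ge1$

$$\begin{aligned}\mathcal K_d(\mathbf x^+)-\lambda_1\mathcal K_d(\mathbf x)&=\|x^+\|^{2d}-\lambda_1(1-\kappa)\|x_0\|^{2d}-\kappa\lambda_1^{h+1}\|x_h\|^{2d}\\&\le\gamma_d\|w\|^2.\end{aligned}\tag{3}$$

The level conditions hold with $\eta=(h+1)(R^\star)^{2d}$ and $\beta=R^{2d}>\eta$. Finally, $1-\theta=1-\lambda_1^{h+1}\le(h+1)(1-\lambda_1)$, so $\gamma_d\le(1-\lambda_1)\eta<(1-\lambda_1)\beta$. ∎

## IV. Construction of a System Without Small Certificates

We first describe a finite machine with the two-channel structure of (2). We then program it and realize it as a small-gain system.

**Definition 6 (Delay Machine).** A delay machine has states $\mathsf Q=\{0,\dots,n_Q-1\}$, letters $\mathsf C=\{0,\dots,n_C-1\}$, symbols $\Sigma=\mathsf Q\times\mathsf C$, and maps

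$$\mathsf q:\Sigma\to\mathsf Q\cup\{\bot\},\qquad\mathsf c:\Sigma\to\mathsf C\cup\{\bot\}.$$

A configuration $(\sigma_0,\dots,\sigma_h)\in\Sigma^{h+1}$ is *regular* if neither $\mathsf q(\sigma_0)$ nor $\mathsf c(\sigma_h)$ is $\bot$. Its successor is then

$$\big((\mathsf q(\sigma_0),\mathsf c(\sigma_h)),\sigma_0,\dots,\sigma_{h-1}\big).$$

It is an *alarm* if both values are $\bot$. In the initial configuration, all entries equal $o=(0,0)$.

The symbol $\sigma=(q,c)$ describes a head in state $q$ reading the letter $c$. The head enters state $\mathsf q(\sigma)$ and writes $\mathsf c(\sigma)$, which it reads $h+1$ steps later. It therefore moves to the right on a circular tape of $h+1$ cells.

**Lemma 2 (Self-Checking Machine).** Let $L\subseteq\{\mathtt0,\mathtt1\}^*$ be decidable in deterministic linear space. There are a delay machine and symbols $e_{\mathtt0},e_{\mathtt1},e_\#$ with the following properties for every $h\ge1$. Write $\mathbf e(s)=(e_{s_h},\dots,e_{s_1},e_\#)$ for $s\in\{\mathtt0,\mathtt1\}^h$.

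1. The run from the initial configuration is regular forever, and it visits $\mathbf e(s)$ for every $s\in L$ of length $h$.
2. If $s\notin L$, the run from $\mathbf e(s)$ passes through regular configurations to an alarm.

*Proof.* A delay machine can simulate a left move. Suppose the tape reads $c_1\cdots c_{h+1}$ from the head onward, and $c_1$ is to be replaced by $c_1'$. The machine writes a placeholder and holds $c_1'$ in its finite control. At each later cell, it swaps the held letter with the letter read. On returning to the placeholder, it holds $c_{h+1}$, and the following cells contain $c_1'c_2\cdots c_h$. It now treats the held letter as the letter read. Up to a rotation of the tape, this is the result of a left move.

Consequently, given the tape $\#s$, a delay machine can decide whether $s\in L$ and restore the tape. It uses $\#$ as both end markers and a larger alphabet for its workspace.

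Let letter $0$ be the blank, distinct from the bits $\mathtt0,\mathtt1$. Put $\mathsf c(o)=0$, and let $\mathsf q(o)$ be the first state of the following program. The program then starts on a blank tape.

- **P1.** Write $\#$, then write $\mathtt0$ until $\#$ is read. The tape is now $\#s$ with $s=\mathtt0^h$.
- **P2.** Decide whether $s\in L$. If not, go to P5.
- **P3.** Move right in a dedicated state $D'$ until $\#$ is read. Then pass over $s$ in a dedicated state $D$. Copy all letters, and go to P4 on reading $\#$ in state $D$.
- **P4.** Decide again whether $s\in L$. If not, go to P6.
- **P5.** If $s=\mathtt1^h$, copy letters forever. Otherwise, increment $s$ in binary and go to P2.
- **P6.** Write a special mark, and write $\bot$ in the next step. Copy letters until the mark is read, and then output the state $\bot$.

Put $e_\#=(D',\#)$ and $e_b=(D,b)$ for each bit $b$. When P3 reads the last bit in state $D$, the configuration is $\mathbf e(s)$. The initial run executes P3 exactly for the words $s\in L$, so it never reaches P6. This proves the first claim.

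From $\mathbf e(s)$ with $s\notin L$, the machine executes P4 and then P6. If it writes the mark at time $k_0$, it reads the mark at time $k=k_0+h+1$. The symbol that wrote $\bot$ occurred at time $k_0+1=k-h$. Hence the configuration at time $k$ is an alarm, and all earlier ones are regular. ∎

The next lemma places the symbols on a vertical segment. Reaching this segment takes almost the whole disturbance budget in the horizontal direction. Too little then remains to move vertically to a wrong symbol.

Fix $1<R_0<R_1<R^\star$ and

$$\mathcal X_a=\{[p;z]:p^2/R_1^2+z^2\le1\}.\tag{4}$$

We adjoin an empty label $\varnothing$ to $\Sigma$ and put $\mathsf q(\varnothing)=\mathsf c(\varnothing)=\varnothing$.

**Lemma 3 (Disturbance-Powered Realization).** For every delay machine, there are maps $f_1,f_2$ as in Definition 1, a number $\nu\in(0,1/4)$, and points $\xi_\sigma=[R_1;z_\sigma]\in\mathcal X$ with $0\le z_\sigma<R_0$, all independent of $h$, with the following properties.

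The open discs $\mathcal D_\sigma$ of radius $2\nu$ about the points $\xi_\sigma$ are disjoint. Only $\mathcal D_o$ meets $\mathcal X_a$, and $\xi_o\in\mathcal X_a$. Put $\pi(x)=\sigma$ if $\|x-\xi_\sigma\|<\nu$, and $\pi(x)=\varnothing$ if there is no such $\sigma$. For $x,y\in\mathcal X$ and $x^+=[p^+;z^+]=f_1(x)+f_2(y)+w$:

1. Let $x=\xi_\sigma$ and $y=\xi_{\sigma'}$. If neither $\mathsf q(\sigma)$ nor $\mathsf c(\sigma')$ is $\bot$, some $\|w\|\le1$ gives $x^+=\xi_{(\mathsf q(\sigma),\mathsf c(\sigma'))}$. If both are $\bot$, some $\|w\|\le1$ gives $x^+=[0;R_1]$.
2. If $\|w\|\le1$ and $x^+\in\mathcal D_\sigma$, then $\pi(x),\pi(y)\in\Sigma$ and $\sigma=(\mathsf q(\pi(x)),\mathsf c(\pi(y)))$.
3. If $\|w\|\le1$ and $|z^+|>(1+R_0)/2$, then $\mathsf q(\pi(x))=\bot$ or $\mathsf c(\pi(y))=\bot$.

*Proof.* Put $\bar a_i=(R_1-1)\theta_i/\theta$. Since $1<R_1<R^\star$, we have $0<\bar a_i<\theta_iR_1$. Choose $\ell>0$ with $\ell<(R_0-1)/2$ and $\bar a_i+\ell<\theta_iR_1$ for $i=1,2$. Define

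$$\tau=\ell/|\Sigma|,\qquad z_{(q,c)}=\tau(q+n_Qc).$$

The numbers $z_\sigma$ are distinct multiples of $\tau$ in $[0,\ell)$. Among the points $\xi_\sigma$, only $\xi_o$ belongs to the closed set $\mathcal X_a$.

Put $a_i=(R_1-1+\nu)\theta_i/\theta$. Take $\nu\in(0,1/4)$ so small that only $\mathcal D_o$ meets $\mathcal X_a$ and

$$a_i+\ell<\theta_i(R_1-\nu),\qquad1+\ell+\nu\le\frac{1+R_0}2,\qquad4\nu<\bar a_i,\tag{5}$$

$$4\nu\ell\Big(\frac1{\bar a_1}+\frac1{\bar a_2}\Big)+4\sqrt\nu+4\nu<\tau.\tag{6}$$

By (6), the discs are disjoint. Define

$$v_1(\sigma)=\begin{cases}[a_1;\tau\,\mathsf q(\sigma)],&\mathsf q(\sigma)\ne\bot,\\ [0;a_1],&\mathsf q(\sigma)=\bot,\end{cases}\qquad v_2(\sigma)=\begin{cases}[a_2;\tau n_Q\,\mathsf c(\sigma)],&\mathsf c(\sigma)\ne\bot,\\ [0;a_2],&\mathsf c(\sigma)=\bot,\end{cases}$$

$$\bar f_i(x)=\sum_{\sigma\in\Sigma}\max\{0,\,1-\|x-\xi_\sigma\|/\nu\}\,v_i(\sigma).$$

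On the support of $\bar f_i$, we have $p\ge R_1-\nu$. Hence $\bar f_i(x)/p$, extended by zero, is continuous. By (5), its supremum norm is less than $\theta_i$. The Weierstrass theorem gives polynomial maps $g_i$ such that, on $\mathcal X$,

$$\|g_i\|\le\theta_i,\qquad\|p\,g_i-\bar f_i\|\le\nu/2.\tag{7}$$

The maps $f_i=p\,g_i$ satisfy Definition 1.

*Property 1.* Since $a_1+a_2=R_1-1+\nu$, the desired point equals $\bar f_1(x)+\bar f_2(y)$ plus $[1-\nu;0]$ in the first case, and plus $[0;1-\nu]$ in the second. By (7), a disturbance of norm at most one reaches it.

For the other two properties, write

$$x^+=\bar f_1(x)+\bar f_2(y)+[w_p;w_z],\qquad w_p^2+w_z^2\le(1+\nu)^2.$$

*Property 2.* The first coordinates of $\bar f_1(x)$ and $\bar f_2(y)$ are $t_1a_1$ and $t_2a_2$, with $t_i\in[0,1]$. Since $p^+>R_1-2\nu$ and $a_1+a_2+1+\nu=R_1+2\nu$,

$$(1-t_1)a_1+(1-t_2)a_2+(1+\nu-w_p)<4\nu.$$

All three terms are nonnegative, so each is less than $4\nu$. By (5), $t_1,t_2>0$. Therefore $\pi(x),\pi(y)\in\Sigma$, and $\hat\sigma=(\mathsf q(\pi(x)),\mathsf c(\pi(y)))$ belongs to $\Sigma$. Moreover, $\bar f_1(x)=t_1v_1(\pi(x))$ and $\bar f_2(y)=t_2v_2(\pi(y))$. We also have

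$$w_z^2\le(1+\nu-w_p)(1+\nu+w_p)\le8\nu(1+\nu)<16\nu.$$

It follows that $|z^+-z_{\hat\sigma}|\le4\nu\ell(1/\bar a_1+1/\bar a_2)+4\sqrt\nu$. As $|z^+-z_\sigma|<2\nu$, inequality (6) gives $|z_\sigma-z_{\hat\sigma}|<\tau$. Hence $\sigma=\hat\sigma$.

*Property 3.* If neither value is $\bot$, the second coordinate of $\bar f_1(x)+\bar f_2(y)$ lies in $[0,\ell)$. Then $|z^+|\le\ell+1+\nu\le(1+R_0)/2$. ∎

We can now state the main result.

**Theorem 2 (Exponential Size Below the Threshold).** Let $\theta_1,\theta_2>0$ with $\theta_1+\theta_2<1$, let $1<R_0<R_1<R^\star$, and let $\mathcal X_a$ be as in (4). There are maps $f_1,f_2$ as in Definition 1 and a constant $C$ such that the following hold for every $h\ge1$ and every $R\in[R_0,R_1]$.

**(a)** The system is safe at radius $R$. It has an RK-CBC at that radius which is a sum-of-squares (SOS) polynomial of size at most $C^h$.

**(b)** Every separator at radius $R$, and hence every RK-CBC, has rank and size at least $2^{h/4-1}-1$.

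**(c)** If a separator at radius $R$ is the maximum, or the minimum, of $K$ functions of order at most $r\ge1$, then

$$K\ge\frac16\exp\Big(\frac{2}{8^{r+1}}\Big(\Big\lfloor\frac{h-1}{r+1}\Big\rfloor-1\Big)\Big).$$

*Proof.* For binary words $y^1,\dots,y^j$ of a common length $m$, define the generalized inner product

$$F_j(y^1,\dots,y^j)=(-1)^{\sum_{t=1}^m y^1_t\cdots y^j_t}.$$

A word of length $h$ belongs to $L$ if it has the form

$$\mathtt1^j\,\mathtt0\,y^1\cdots y^j\,u,\qquad j\ge1,\quad|y^i|=m=\Big\lfloor\frac{h-1}j\Big\rfloor-1,\tag{8}$$

with $F_j(y^1,\dots,y^j)=1$. Here $u$ consists of the remaining bits. This language is decidable in linear space. We apply Lemma 2 to $L$, and Lemma 3 to the resulting machine. Steps 1–3 prove (a), and Steps 4–6 prove (b) and (c).

*Step 1: A finite graph.* Take $(\Sigma\cup\{\varnothing\})^{h+1}$ as the vertex set. Draw an edge from $\boldsymbol\sigma$ to $(\sigma^+,\sigma_0,\dots,\sigma_{h-1})$ if either

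$$\sigma^+=\varnothing\qquad\text{or}\qquad\sigma^+=(\mathsf q(\sigma_0),\mathsf c(\sigma_h))\in\Sigma.$$

Call $\boldsymbol\sigma$ *hot* if $\mathsf q(\sigma_0)=\bot$ or $\mathsf c(\sigma_h)=\bot$.

No hot vertex is reachable from $\{o,\varnothing\}^{h+1}$. Indeed, by induction, a vertex reached after $k$ edges is the $k$th configuration of the initial run with some entries replaced by $\varnothing$. That configuration is regular.

No hot vertex is reachable from a cycle either. Once a path produces $\varnothing$, it produces only $\varnothing$. Thus the labels on a cycle are either all empty, in which case the claim is clear, or all nonempty. In the second case, each label occupies both position $0$ and position $h$ during a traversal, and every newly produced label is nonempty. So no label on the cycle has $\mathsf q=\bot$ or $\mathsf c=\bot$. A path can leave the cycle only by producing $\varnothing$, after which no new symbol of $\Sigma$ appears. This proves the claim.

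Consequently, paths ending at a hot vertex have bounded length. Put $V(\boldsymbol\sigma)=4^t$, where $t$ is the largest number of vertices on a path from $\boldsymbol\sigma$ to a hot vertex. Put $V(\boldsymbol\sigma)=0$ if there is no such path. Then:

- $V=0$ on $\{o,\varnothing\}^{h+1}$;
- $V\ge4$ on hot vertices;
- $V(\boldsymbol\sigma')\le V(\boldsymbol\sigma)/4$ on every edge $\boldsymbol\sigma\to\boldsymbol\sigma'$.

*Step 2: A continuous certificate.* For $\sigma\in\Sigma$, choose a continuous $\psi_\sigma:\mathcal X\to[0,1]$ that equals one where $\pi=\sigma$ and vanishes outside $\mathcal D_\sigma$. Put $\psi_\varnothing=1-\sum_{\sigma\in\Sigma}\psi_\sigma$. Choose also a continuous $\psi_b:\mathcal X\to[0,1]$ that equals one for $|z|\ge R_0$ and vanishes for $|z|\le(1+R_0)/2$. Define

$$\mathcal V(\mathbf x)=\sum_{\boldsymbol\sigma}V(\boldsymbol\sigma)\prod_{i=0}^h\psi_{\sigma_i}(x_i),\qquad\mathcal B_c(\mathbf x)=\mathcal V(\mathbf x)+\psi_b(x_0).$$

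Fix $\mathbf x\in\mathcal X^{h+1}$ and $\|w\|\le1$. Label the points $x^+,x_0,\dots,x_h$ independently, giving a point $x$ the label $\sigma$ with probability $\psi_\sigma(x)$. Then $\mathcal V(\mathbf x)$ and $\mathcal V(\mathbf x^+)$ are the expected values of $V$ at the two label vectors.

Suppose $x^+$ receives a label $\sigma\in\Sigma$ with positive probability. By property 2 of Lemma 3, $x_0$ and $x_h$ receive the labels $\pi(x_0)$ and $\pi(x_h)$ with certainty, and $\sigma=(\mathsf q(\pi(x_0)),\mathsf c(\pi(x_h)))$. Hence the two label vectors are always joined by an edge, and $\mathcal V(\mathbf x^+)\le\mathcal V(\mathbf x)/4$.

If $\psi_b(x^+)>0$, property 3 shows that the label vector of $\mathbf x$ is hot with certainty. Thus $\psi_b(x^+)\le\mathcal V(\mathbf x)/4$ in all cases. We conclude that

$$\mathcal B_c(\mathbf x^+)\le\tfrac12\mathcal B_c(\mathbf x),\qquad\mathcal B_c=0\text{ on }\mathcal X_a^{h+1},\qquad\mathcal B_c\ge1\text{ if }x_0\in\mathcal X_b.\tag{9}$$

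*Step 3: A polynomial certificate.* Put $\lambda=(1+\lambda_1)/2$. Choose $\varepsilon>0$ and then $\varepsilon'\in(0,\varepsilon)$ such that

$$2\varepsilon\max_{\mathcal X^{h+1}}\mathcal K_1\le\tfrac12,\qquad2\varepsilon\gamma_1\le1-\lambda,\qquad(\varepsilon+\varepsilon')\lambda_1\le(\varepsilon-\varepsilon')\lambda.$$

The functions $\psi_b$ and $\psi_\sigma$, $\sigma\in\Sigma$, vanish near the origin. Each can therefore be written as $\|x\|^2\zeta(x)^2$ with $\zeta$ continuous. Write $\psi_\varnothing=\zeta_\varnothing^2$.

Since $V(\varnothing,\dots,\varnothing)=0$, every nonzero term of $\mathcal B_c$ contains a factor $\|x_i\|^2$. This factor is at most $\mathcal K_1/(\kappa\lambda_1^h)$. Replacing each $\zeta$ by a sufficiently close polynomial thus gives an SOS polynomial $\widetilde{\mathcal B}$ with

$$|\widetilde{\mathcal B}-\mathcal B_c|\le\varepsilon'\mathcal K_1\quad\text{on }\mathcal X^{h+1}.$$

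On this set, $\mathcal B=\widetilde{\mathcal B}+\varepsilon\mathcal K_1$ lies between $\mathcal B_c+(\varepsilon-\varepsilon')\mathcal K_1$ and $\mathcal B_c+(\varepsilon+\varepsilon')\mathcal K_1$. By (3) and (9),

$$\mathcal B(\mathbf x^+)\le\tfrac12\mathcal B_c(\mathbf x)+(\varepsilon+\varepsilon')\big(\lambda_1\mathcal K_1(\mathbf x)+\gamma_1\|w\|^2\big)\le\lambda\mathcal B(\mathbf x)+2\varepsilon\gamma_1\|w\|^2.$$

So $\mathcal B$ is an RK-CBC with $\eta=1/2$ and $\beta=1$. Its size is at most $(|\Sigma|+1)^{h+1}+h+2$. Together with Lemma 1, this proves (a).

*Step 4: Every separator decides $L$.* Let $\boldsymbol\xi(s)$ be the history obtained from $\mathbf e(s)$ by replacing each symbol $\sigma$ with $\xi_\sigma$. None of its samples lies in $\mathcal X_b$. By property 1 of Lemma 3, every regular run of the machine is reproduced exactly by an admissible trajectory. From an alarm, the state can move to $[0;R_1]\in\mathcal X_b$.

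Lemma 2 now shows that $\boldsymbol\xi(s)$ is reachable from $(\xi_o,\dots,\xi_o)$ if $s\in L$, and doomed otherwise. Every separator therefore satisfies

$$\mathcal B(\boldsymbol\xi(s))<\beta\iff s\in L,\qquad s\in\{\mathtt0,\mathtt1\}^h.\tag{10}$$

Each sample of $\boldsymbol\xi(s)$ depends on at most one bit of $s$.

*Step 5: Rank.* The bound in (b) is trivial for $h\le4$. For $h\ge5$, take $j=2$ in (8) and fix $u$, so that $m\ge(h-4)/2$. Form the $2^m\times2^m$ matrix

$$M_{y^1,y^2}=\beta-\varepsilon_0-\mathcal B(\boldsymbol\xi(s)).$$

By (10), for sufficiently small $\varepsilon_0>0$ its entries have the strict sign pattern $F_2$. This pattern is a Hadamard matrix, of norm $2^{m/2}$. Forster's theorem gives $\operatorname{rank}M\ge2^{m/2}$.

The blocks $y^1$ and $y^2$ lie on opposite sides of a cut of the history. If $\mathcal B$ has rank $T$, then $\operatorname{rank}M\le T+1$. Hence $T\ge2^{m/2}-1\ge2^{h/4-1}-1$, which proves (b).

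*Step 6: Maxima and minima.* Take $j=r+1$ in (8) and fix $u$. If $m<2^{j-1}$, the bound in (c) is less than one, so assume $m\ge2^{j-1}$. We use the notation of (1) with $Y=\{0,1\}^m$.

A product of $j$ independent uniform bits equals one with probability $2^{-j}$. Also,

$$\prod_\omega F_j(y_\omega)=(-1)^{\sum_t\prod_i(y^i_{0,t}+y^i_{1,t})}.$$

These two observations give

$$\mathbb E F_j=\|F_j\|_\square^{2^j}=(1-2^{1-j})^m=:\varrho\le e^{-1}.$$

Let $\mathcal B_1,\dots,\mathcal B_K$ be the given functions, and put $b_l(y)=\mathcal B_l(\boldsymbol\xi(s))-\beta$. For a maximum, put $S_l=\{b_l\ge0\}$ and $G=F_j$. For a minimum, put $S_l=\{b_l<0\}$ and $G=-F_j$. In both cases, (10) gives $\bigcup_lS_l=\{G=-1\}$. This set has density at least $(1-\varrho)/2\ge1/4$. Choose $l$ such that $S=S_l$ has density $\alpha\ge1/(4K)$.

Each summand of $b_l$ depends on at most $j-1$ bits, so it ignores one of the $j$ blocks. Calling $\omega$ even or odd according to its number of ones, we obtain

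$$\sum_{\omega\text{ even}}b_l(y_\omega)=\sum_{\omega\text{ odd}}b_l(y_\omega).$$

If all even corners $y_\omega$ lay in $S$ and all odd corners lay outside $S$, one side would be negative and the other nonnegative. Since $G(y)=1$ implies $y\notin S$, it follows that

$$\mathbb E\prod_{\omega\text{ even}}\mathbf 1_S(y_\omega)\prod_{\omega\text{ odd}}\big(1+G(y_\omega)\big)=0.$$

Expand the second product. The term without $G$ is at least $\|\mathbf 1_S\|_\square^{2^j}$. This is at least $\alpha^{2^j}$, by (1) with all but one function equal to one. There are fewer than $2^{2^{j-1}}$ other terms. By (1), each has absolute value at most $\|G\|_\square=\varrho^{1/2^j}$. Therefore $\alpha^{2^j}\le2^{2^{j-1}}\varrho^{1/2^j}$, and

$$\frac1{4K}\le\alpha\le\sqrt2\,\varrho^{1/4^j}\le\sqrt2\,e^{-2m/8^j}.$$

Since $4\sqrt2<6$, this proves (c). ∎

**Remark 1.** The system satisfies the model-based inequality $\Lambda\preceq0$ in the proof of the main theorem of [1]. All its monomials are divisible by $p$, so the two channel matrices can be taken as $J=[g_1(x_0)\ \ 0]$ and $Y=[g_2(x_h)\ \ 0]$. By (7), for all vectors $a,b$,

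$$\|Ja+Yb\|^2+(1-\theta)\big(\|Ja\|^2+\|Yb\|^2\big)\le\theta_1\|a\|^2+\theta_2\|b\|^2.$$

This gives $\Lambda\preceq0$ with $P=I$, $\mu_1=\mu_2=1-\theta$, and our $\kappa$ and $\lambda_1$. The difficulty lies in certifying a smaller radius.

**Remark 2.** Parts (b) and (c) hold with the model known exactly, so more data cannot remove them. Their proof uses the dynamics only at the finitely many pairs $(\xi_\sigma,\xi_{\sigma'})$. They therefore remain true under every controller if (2) is given an input term that vanishes at those pairs. Lemma 3 uses only the gain bounds and the approximation in (7), so exact tuning of the coefficients is not needed either.

**Remark 3.** Relation (10) can be arranged for any linear-space language, with a system depending on the language. One such language is that of true quantified Boolean formulas, which is $\mathsf{PSPACE}$-complete [16]. For its system, no family of separators has polynomial-size Boolean circuits for the test $\mathcal B(\boldsymbol\xi(s))<\beta$, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. This conditional statement places no restriction on the form of the certificate.

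### A. Computation of Safety Bounds

Theorem 2 concerns certificates that are functions of the history. Lemma 3 also limits methods that produce no such function.

**Corollary 1 (Memory Requirement).** Under the assumptions of Theorem 2, there are maps $f_1,f_2$ as in Definition 1 such that, for each $h$, the system is either safe at radius $R_0$ or unsafe at radius $R_1$. No deterministic algorithm that receives $h$ in binary distinguishes these cases with $o(h)$ bits of memory.

*Proof.* By the space hierarchy theorem [16], some language $L'$ is decidable in space $O(2^n)$ but not in space $o(2^n)$. Write the binary expansion of $h$ as $\mathtt1v$, so that $2^{|v|}\le h<2^{|v|+1}$.

As in Lemma 2, a delay machine can count its cells, compute $v$, and decide whether $v\in L'$. Let it execute P6 if so, and copy letters forever otherwise. Apply Lemma 3. If $v\in L'$, a trajectory from $\mathcal X_a^{h+1}$ reaches $[0;R_1]$. If $v\notin L'$, the initial run is regular forever. Steps 1 and 2 use no other property of the machine, so (9) gives safety at radius $R_0$. An algorithm with $o(h)$ memory would thus decide $L'$ in space $o(2^n)$. ∎

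## V. Case Study

We evaluate the bounds for $\theta_1=\theta_2=0.495$, so that $R^\star=100$. Take $R_0=1.01$ and $R_1=99$. The system of Theorem 2 keeps $|z(k)|<1.01$ for every delay, every initial history in $\mathcal X_a^{h+1}$, and every admissible disturbance. Table I compares the cost of certifying two much weaker statements.

**Table I.** Certificate sizes given by Theorems 1 and 2(b).

| Delay $h$ | Sufficient size at $R=101$ | Degree used at $R=101$ | Necessary size at $R=99$ |
|---|---|---|---|
| 84 | 85 | 448 | $2^{20}-1$ |
| 204 | 205 | 536 | $2^{50}-1$ |
| 404 | 405 | 604 | $2^{100}-1$ |

Tightening the certified radius by about two percent changes the growth of the least size from linear to exponential. This happens while the radius is still more than 98 times the true peak.

## VI. Conclusion

For planar time-delayed polynomial systems without input and with total gain $\theta<1$, the radius $R^\star=1/(1-\theta)$ is the worst-case limit of subexponential sum-of-products certificates. Every larger radius is certified by the Krasovskii structure of [1] with a higher exponent. On any compact subinterval of $(1,R^\star)$, some fixed safe system requires $2^{\Theta(h)}$ terms, whatever the degree, the cross terms, or the product basis.

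The example is constructed, and we do not bound its degree. Its gains are measured from the origin and are not Lipschitz constants. The result therefore leaves room for improvement on particular plants. We do not know whether the same threshold holds for scalar systems or for systems of small fixed degree.
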